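# A SHARP PARAMETER THRESHOLD FOR ITERATIVE METHODS FOR GENERAL SYSTEMS OF GENERALIZED EQUILIBRIUM PROBLEMS AND FIXED POINT PROBLEMS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Ansari, Schaible and Yao approximated a common solution of a generalized equilibrium problem, a system of two generalized equilibrium problems and a nonexpansive fixed point problem. The mappings of their system are $\beta_i$-inverse-strongly monotone, and its parameters satisfy $\mu_i<2\beta_i$. We show that, when a common solution exists, a modification of their scheme converges strongly under the weaker condition $\mu_1/\beta_1+\mu_2/\beta_2\le 4$. This condition is sharp in the worst case. If it fails, then in every infinite-dimensional Hilbert space no deterministic method based on point evaluations converges to the solution, even weakly, for all uniquely solvable systems. Both statements follow from a dichotomy for cyclic systems of any length whose mappings have scaled relative graphs in prescribed compact regions.

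**Key Words and Phrases:** Generalized equilibrium problems, systems of variational inequalities, nonexpansive mappings, scaled relative graphs, strong convergence, lower bounds.

**2020 Mathematics Subject Classification:** 47J25, 47H05, 47H09, 49J40, 65K15.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $\operatorname{Fix}(S)$ is the fixed point set of a mapping $S:C\to C$. Given $F:C\times C\to\mathbb R$ and $A:C\to H$, the *generalized equilibrium problem* studied by Takahashi and Takahashi [17] asks for $\bar x\in C$ with

$$F(\bar x,y)+\langle A\bar x,y-\bar x\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$

We write $EP(F,A)$ for its solution set.

Let $m\ge2$, and let $G_i:C\times C\to\mathbb R$, $B_i:C\to H$ and $\mu_i>0$ be given for $1\le i\le m$. The index $m+1$ is identified with $1$. The *general system of generalized equilibrium problems* asks for $(\bar x_1,\dots,\bar x_m)\in C^m$ with

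$$G_i(\bar x_i,y)+\langle B_i\bar x_{i+1},y-\bar x_i\rangle+\frac1{\mu_i}\langle\bar x_i-\bar x_{i+1},y-\bar x_i\rangle\ge0,\quad\forall y\in C,\ 1\le i\le m.\tag{1.2}$$

Let $\mho$ be the set of first components of its solutions, and put $\Omega=\operatorname{Fix}(S)\cap EP(F,A)\cap\mho$.

**Special Cases.** (1) For $m=2$, (1.2) is the system of Ceng, Ansari, Schaible and Yao [4].

(2) For $G_i\equiv0$, it is a system of variational inequalities, considered for $m=2$ by Ceng, Wang and Yao [6].

(3) For $B_i\equiv0$, it describes the cycles of a composition of resolvents. These are known to solve a monotone inclusion in $H^m$; see, for example, [1].

Let $m=2$, let $S$ be nonexpansive, and let $A,B_1,B_2$ be inverse-strongly monotone with constants $\alpha,\beta_1,\beta_2$. With the resolvents recalled in Section 2, put $\Gamma=T^{G_1}_{\mu_1}(I-\mu_1B_1)T^{G_2}_{\mu_2}(I-\mu_2B_2)$. Theorem 3.1 of [4] concerns the scheme

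$$z_n=T^F_{\lambda_n}(x_n-\lambda_nAx_n),\qquad x_{n+1}=\gamma_nx_n+(1-\gamma_n)S[\alpha_nu+(1-\alpha_n)\Gamma z_n].\tag{1.3}$$

Under standard assumptions on the bifunctions and control sequences, it gives strong convergence to $P_\Omega u$, provided that $\Omega\neq\emptyset$ and

$$s_i:=\mu_i/\beta_i<2,\qquad i=1,2.\tag{1.4}$$

The numbers $\mu_i$ are part of the problem, since changing them generally changes $\mho$. Thus (1.4) restricts which systems can be solved.

Later papers added further constraints and admitted wider classes of mappings $S$; see, for example, [5, 19, 20]. Weaker control conditions for schemes of this type appear in [16, 21]. As far as we know, this literature keeps the $\mu_i$ in a range where $\Gamma$ is nonexpansive. The general theory of conically averaged mappings [2, 9] reaches further. Applied to the four factors of $\Gamma$, the composition rule [2, Theorem 2.7] makes a relaxation of $\Gamma$ nonexpansive when

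$$s_1,s_2<4\quad\text{and}\quad(4-s_1)(4-s_2)>4.\tag{1.5}$$

We show that the exact worst-case range, for deterministic methods based on point evaluations, is

$$s_1+s_2\le4.\tag{1.6}$$

This range strictly contains (1.5), and in it $\Gamma$ need not even be pseudocontractive.

More generally, we let $m$ be arbitrary and require only that the scaled relative graph [15] of each $B_i$ lie in a given compact region. Such graphs were used in [7] to obtain sufficient conditions for the stability of feedback loops. From the regions and the $\mu_i$ we define a number $\Lambda$, and we prove the following.

- If $\Lambda\le1$, an explicit scheme converges strongly to $P_\Omega u$ whenever the bifunctions satisfy Condition A, $A$ is monotone and Lipschitz, $S$ is nonexpansive and $\Omega\ne\emptyset$. With $\alpha_n=1/(n+1)$, its best residual is $O(n^{-1/2})$, independently of the dimension (Theorem 3.1).
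- If $\Lambda>1$ and $H$ is infinite-dimensional, no deterministic method that learns $B_1$ from its values converges weakly to the solution for all uniquely solvable systems (Theorem 3.2).
- If $\Lambda>1$, reaching a fixed small residual in finite dimension can require a number of evaluations exponential in the dimension (Theorem 3.3).

For two inverse-strongly monotone mappings, $\Lambda\le1$ is exactly (1.6).

## 2. Preliminaries

Weak convergence is written $\rightharpoonup$, the metric projection onto $C$ is $P_C$, and $t^+=\max\{t,0\}$. A mapping $B:C\to H$ is *$\beta$-inverse-strongly monotone*, where $\beta>0$, if $\langle Bx-By,x-y\rangle\ge\beta\|Bx-By\|^2$ on $C$. Equivalently, $B-\frac1{2\beta}I$ is $\frac1{2\beta}$-Lipschitz.

**Condition A.** A bifunction $\Phi:C\times C\to\mathbb R$ satisfies this condition if, for all $x,y,z\in C$:

(A1) $\Phi(x,x)=0$;

(A2) $\Phi(x,y)+\Phi(y,x)\le0$;

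(A3) $\limsup_{t\downarrow0}\Phi(tz+(1-t)x,y)\le\Phi(x,y)$;

(A4) $\Phi(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1.** [3, 8] *Let $\Phi$ satisfy Condition A and let $r>0$. For each $x\in H$ there is exactly one point $z=T_r^\Phi x\in C$ such that*

$$\Phi(z,y)+\tfrac1r\langle y-z,z-x\rangle\ge0,\quad\forall y\in C.$$

*The mapping $T^\Phi_r$ is firmly nonexpansive, that is, $\|T_r^\Phi x-T_r^\Phi y\|^2\le\langle T_r^\Phi x-T_r^\Phi y,x-y\rangle$. Its fixed point set is $EP(\Phi,0)$, which is closed and convex.*

In particular, $T_r^0=P_C$ and $T_r^{\mu\Phi}=T^\Phi_{r\mu}$ for $\mu>0$.

**Lemma 2.2.** (Demiclosedness, see [10]) *If $T:C\to C$ is nonexpansive, $x_n\in C$, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.*

The next lemma collects known facts about the forward-backward step and its correction due to Tseng [18].

**Lemma 2.3.** *Let $\Phi$ satisfy Condition A and let $K:C\to H$ be monotone and $L$-Lipschitz. Then $EP(\Phi,K)$ is closed and convex. For $x\in C$ and $r>0$ put $w=T_r^\Phi(x-rKx)$ and $y=P_C(w-r(Kw-Kx))$.*

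*(1) For $p\in EP(\Phi,K)$,*

$$\|y-p\|^2\le\|x-p\|^2-(1-r^2L^2)\|x-w\|^2.$$

*If $K$ is $\kappa$-inverse-strongly monotone, then also*

$$\|w-p\|^2\le\|x-p\|^2-\Big(1-\frac r{2\kappa}\Big)\|x-w\|^2.$$

*(2) $\|y-w\|\le rL\|x-w\|$ and $\|w-T_1^\Phi(w-Kw)\|\le(L+1/r)\|x-w\|$.*

*(3) If $x_n\in C$, $x_n\rightharpoonup x^*$, $\inf r_n>0$ and $x_n-T^\Phi_{r_n}(x_n-r_nKx_n)\to0$, then $x^*\in EP(\Phi,K)$.*

*Proof.* The bifunction $\Psi(x,v)=\Phi(x,v)+\langle Kx,v-x\rangle$ satisfies Condition A. Hence $EP(\Phi,K)=\operatorname{Fix}(T_1^\Psi)$ is closed and convex.

Put $e=Kx-Kw+(w-x)/r$, so that $\|e\|\le(L+1/r)\|x-w\|$. The inequality defining $w$ says that

$$w=T_1^\Phi(w-Kw-e)=T_1^\Psi(w-e).$$

Since resolvents and $P_C$ are nonexpansive, we obtain (2) and $\|w-T_1^\Psi w\|\le\|e\|$. Lemma 2.2 now gives (3).

For (1), test the inequality defining $w$ at $p$, test the one defining $p$ at $w$, and add. By (A2), $\langle x-w-r(Kx-Kp),w-p\rangle\ge0$. Hence

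$$\|w-p\|^2\le\|x-p\|^2-\|x-w\|^2-2r\langle Kx-Kp,w-p\rangle.\tag{2.1}$$

We also have

$$\|y-p\|^2\le\|w-p\|^2+2r\langle Kx-Kw,w-p\rangle+r^2L^2\|x-w\|^2.$$

Together with (2.1) and $\langle Kw-Kp,w-p\rangle\ge0$, this gives the first estimate. The second follows from (2.1) and

$$\langle Kx-Kp,w-p\rangle\ge\kappa\|Kx-Kp\|^2-\|Kx-Kp\|\|x-w\|\ge-\frac{\|x-w\|^2}{4\kappa}.\qquad\square$$

We describe classes of mappings by the upper half of the scaled relative graph of Ryu, Hannah and Yin [15]. For $b,d\in H$ with $d\ne0$, put

$$\zeta(d,b)=(p,q),\qquad p=\frac{\langle b,d\rangle}{\|d\|^2},\qquad q=\frac{\|b-pd\|}{\|d\|}.$$

Orthogonal decomposition along $d$ shows that

$$|\zeta(d,b)-\zeta(d,b')|\le\|b-b'\|/\|d\|.\tag{2.2}$$

A *region* is a nonempty compact set $\Delta\subset\mathbb R\times[0,\infty)$ that is the closure of its interior in $\mathbb R^2$. A mapping $B:C\to H$ is *of class $\Delta$* if $\zeta(x-y,Bx-By)\in\Delta$ for all distinct $x,y\in C$. For example:

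- the $\beta$-inverse-strongly monotone mappings correspond to the half-disc $\Delta(\beta)=\{q\ge0,\ \beta(p^2+q^2)\le p\}$;
- the $\eta$-strongly monotone $L$-Lipschitz mappings, $0\le\eta<L$, correspond to $\{q\ge0,\ p\ge\eta,\ p^2+q^2\le L^2\}$.

Fix regions $\Delta_1,\dots,\Delta_m$ and numbers $\mu_1,\dots,\mu_m>0$. For $|t|\le1$ put

$$h_i(t)=\max_{(p,q)\in\Delta_i}\Big[(1-\mu_ip)t+\mu_iq\sqrt{1-t^2}\Big],$$

and define

$$\Lambda=\max\Big\{\prod_{i=1}^mh_i(\langle v_i,v_{i+1}\rangle)^+:\ v_1,\dots,v_m\text{ unit vectors in }\mathbb R^m\Big\}.\tag{2.3}$$

For $m=2$ this is simply $\max_{|t|\le1}h_1(t)^+h_2(t)^+$. We also put

$$\ell=\prod_{i=1}^m\ \max_{(p,q)\in\Delta_i}\sqrt{(1-\mu_ip)^2+\mu_i^2q^2}.$$

If $B_i$ is of class $\Delta_i$, the $i$-th factor of $\ell$ is a Lipschitz constant of $I-\mu_iB_i$. Clearly $\Lambda\le\ell$.

For bifunctions $G_i$ satisfying Condition A, write $J_i=T_{\mu_i}^{G_i}$ and $R_i=I-\mu_iB_i$, and set

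$$\Gamma=J_1R_1J_2R_2\cdots J_mR_m,\qquad K=I-R_1J_2R_2\cdots J_mR_m.\tag{2.4}$$

**Proposition 2.1.** *Let each $G_i$ satisfy Condition A and let each $B_i$ be of class $\Delta_i$. Then a solution of (1.2) is determined by its first component, and*

$$\mho=\operatorname{Fix}(\Gamma)=EP(\mu_1G_1,K).$$

*Moreover, $\Gamma$ is $\ell$-Lipschitz, $K$ is $(1+\ell)$-Lipschitz, and*

$$\langle Kx-Kx',x-x'\rangle\ge(1-\Lambda)\|x-x'\|^2,\quad\forall x,x'\in C.\tag{2.5}$$

*Proof.* System (1.2) says that $\bar x_i=J_iR_i\bar x_{i+1}$ for all $i$. Also $\Gamma=T_1^{\mu_1G_1}(I-K)$. These facts and the nonexpansiveness of the $J_i$ give everything except (2.5).

Put $x_1=x_{m+1}=x$ and $x_i=J_iR_ix_{i+1}$ for $i=m,\dots,2$. Define $x_i'$ from $x'$ in the same way, and set

$$d_i=x_i-x_i',\qquad b_i=\mu_i(B_ix_{i+1}-B_ix'_{i+1}).$$

The definition of $K$ and firm nonexpansiveness give

$$Kx-Kx'=d_1-(d_2-b_1),\qquad\|d_i\|^2\le\langle d_{i+1}-b_i,d_i\rangle\quad(2\le i\le m).\tag{2.6}$$

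If $d_2=0$, then $Kx-Kx'=d_1$ and (2.5) holds. Otherwise no $d_i$ vanishes. Put $v_i=d_i/\|d_i\|$ and $t_i=\langle v_i,v_{i+1}\rangle$.

For some $(p,q)\in\Delta_i$, the vector $d_{i+1}-b_i$ is the sum of $(1-\mu_ip)d_{i+1}$ and a vector of norm $\mu_iq\|d_{i+1}\|$ orthogonal to $d_{i+1}$. Therefore

$$\langle d_{i+1}-b_i,v_i\rangle\le h_i(t_i)^+\|d_{i+1}\|,\qquad1\le i\le m.$$

By (2.6), $\|d_i\|\le h_i(t_i)^+\|d_{i+1}\|$ for $i\ge2$. The $v_i$ span a space of dimension at most $m$, so

$$\langle d_2-b_1,d_1\rangle\le h_1(t_1)^+\|d_2\|\|d_1\|\le\prod_{i=1}^mh_i(t_i)^+\,\|d_1\|^2\le\Lambda\|d_1\|^2.$$

This proves (2.5). $\square$

**Proposition 2.2.** *Let $\Delta_i=\Delta(\beta_i)$ and $s_i=\mu_i/\beta_i$. The following are equivalent:*

*(a) $\Lambda\le1$;*

*(b) $\sum_i(2-s_i)t_i^2\ge0$ for all real $t_1,\dots,t_m$ with sum zero;*

*(c) either all $s_i\le2$, or one $s_i$ exceeds $2$, the others are less than $2$, and $\sum_i(2-s_i)^{-1}\le0$.*

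*For $m=2$ they amount to $s_1+s_2\le4$.*

*Suppose moreover that $\nu>0$ and $\sum_i(2-s_i)t_i^2\ge\nu t_1^2$ whenever $\sum_it_i=0$. Then the mapping $K$ of Proposition 2.1 is $\kappa$-inverse-strongly monotone with $1/\kappa=s_1+(2-s_1)^2/\nu$.*

*Proof.* By taking coordinates, both quadratic inequalities extend to vectors $t_i$ with sum zero. Maximizing over the half-disc gives $h_i(t)=(1-s_i/2)t+s_i/2$. Hence, for unit vectors,

$$h_i(\langle v_i,v_{i+1}\rangle)=1-\frac{2-s_i}4\|v_i-v_{i+1}\|^2.$$

Since $(1-t)^+\le e^{-t}$, (b) implies (a). Conversely, if $\sum t_i=0$, there are unit vectors in the plane whose consecutive oriented angles are $\varepsilon t_i$. For small $\varepsilon$, their product in (2.3) is

$$1-\frac{\varepsilon^2}4\sum_i(2-s_i)t_i^2+O(\varepsilon^4).$$

So (a) implies (b).

If all $s_i\le2$, then (b) holds. Suppose that $s_k>2$. Testing (b) with $t_k=-t_i=1$ and the other entries zero forces $s_i<2$ for $i\ne k$. In that situation the minimum of $\sum_{i\ne k}(2-s_i)t_i^2$, subject to $\sum_{i\ne k}t_i=-t_k$, is $t_k^2/\sum_{i\ne k}(2-s_i)^{-1}$. This shows that (b) and (c) are equivalent.

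For the last assertion, use the notation of (2.6) and put $c_i=d_i-d_{i+1}$. Then

$$\sum_i c_i=0,\qquad\sum_i\langle c_i,d_i\rangle=\frac12\sum_i\|c_i\|^2,\qquad\langle b_i,d_{i+1}\rangle\ge\frac{\|b_i\|^2}{s_i}.$$

By (2.6), $\langle c_i+b_i,d_i\rangle\le0$ for $i\ge2$. Consequently,

$$\begin{aligned}\langle Kx-Kx',d_1\rangle&\ge\sum_i\langle c_i+b_i,d_i\rangle\ge\sum_i\Big[\frac12\|c_i\|^2+\langle b_i,c_i\rangle+\frac1{s_i}\|b_i\|^2\Big]\\&=\sum_i\Big[\frac{2-s_i}4\|c_i\|^2+\frac1{s_i}\Big\|b_i+\frac{s_i}2c_i\Big\|^2\Big]\\&\ge\frac\nu4\|c_1\|^2+\frac1{s_1}\Big\|b_1+\frac{s_1}2c_1\Big\|^2.\end{aligned}$$

Since $Kx-Kx'=\frac{2-s_1}2c_1+(b_1+\frac{s_1}2c_1)$, the Cauchy–Schwarz inequality shows that the last expression is at least $\kappa\|Kx-Kx'\|^2$. $\square$

The next proposition shows that, for $\Lambda>1$, system (1.2) contains general smooth fixed point problems on a ball. Let $E$ be a real Hilbert space with closed unit ball $D$. We call a family $\mathcal F$ of $C^2$ mappings $f:E\to E$ *regular* if $f(D)\subset D$ and $f,f',f''$ are bounded on bounded sets, uniformly in $f\in\mathcal F$.

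**Proposition 2.3.** *Let $\Lambda>1$, let $\mathcal F$ be regular, and let $H=(E\oplus\mathbb R^m)^{4m}$. There exist a bounded closed convex set $C\subset H$, an affine isometry $j:E\to H$ with $j(D)\subset C$, a bounded linear mapping $\pi:H\to E$, a number $\varepsilon\in(0,1]$, and mappings $B_1^f$ $(f\in\mathcal F)$, $B_2,\dots,B_m$ on $C$, of classes $\Delta_1,\dots,\Delta_m$, with the following properties.*

*(1) For $G_i\equiv0$ and $B_1=B_1^f$, we have $\Gamma(C)\subset j(D)$ and*

$$\Gamma(j\xi)=j\big(\xi+\varepsilon(f(\xi)-\xi)\big),\quad\forall\xi\in D.$$

*In particular, $\mho=j(\{\xi\in D:f(\xi)=\xi\})$.*

*(2) The value $B_1^fx$ depends on $f$ only through $f(\pi x)$ and $f'(\pi x)$.*

*(3) The number $\varepsilon$ and a bound for $\operatorname{diam}C$ depend only on the $\Delta_i$, the $\mu_i$ and the bounds for $\mathcal F$.*

*(4) If $\Delta_i=\Delta(\beta_i)$ for all $i$, then $B_1^f,B_2,\dots,B_m$ can be chosen to be gradients of functions that are convex on $C$.*

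*Proof. Step 1: a linear cycle with gain one.* The interior of $\Delta_i$ is dense in $\Delta_i$. Hence there are unit vectors $v_i\in\mathbb R^m\subset\mathbb R^{2m}$ and interior points $(p_i,q_i)$ of $\Delta_i$ such that, with $t_i=\langle v_i,v_{i+1}\rangle$, the numbers

$$g_i^0=(1-\mu_ip_i)t_i+\mu_iq_i\sqrt{1-t_i^2}$$

are positive and have product greater than $1$.

Write $v_i=t_iv_{i+1}-\sqrt{1-t_i^2}\,n_i$ with a unit vector $n_i\perp v_{i+1}$. Choose a skew-symmetric orthogonal matrix $O_i$ on $\mathbb R^{2m}$ with $O_iv_{i+1}=n_i$, and put $M_i=p_iI+q_iO_i$. Then

$$M_iv_{i+1}=p_iv_{i+1}+q_in_i,\qquad\langle(I-\mu_iM_i)v_{i+1},v_i\rangle=g_i^0.\tag{2.7}$$

In case (4), take instead $M_i=\frac1{2\beta_i}I+r_iO_i$, where $r_i=|(p_i-\frac1{2\beta_i},q_i)|<\frac1{2\beta_i}$ and $O_i$ is an orthogonal reflection chosen so that (2.7) holds. This $M_i$ is symmetric.

Choose $\phi\in(0,\pi/2)$ with $\cos^2\phi\,\prod_i g_i^0=1$, and put $w=(0,v_1)/\sin\phi\in\mathbb R^{4m}$. Now replace $M_i$ by $M_i\oplus M_i$, replace $v_1$ by $(v_1\cos\phi,v_1\sin\phi)$, and replace $v_i$ by $(v_i,0)$ for $2\le i\le m$. This multiplies the first and the last inner product in (2.7) by $\cos\phi$. Thus

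$$g_i:=\langle(I-\mu_iM_i)v_{i+1},v_i\rangle>0,\qquad\prod_ig_i=1,\qquad\langle w,v_1\rangle=1,\qquad\langle w,v_2\rangle=0.$$

There are therefore $\rho_i>0$ with $\rho_1=1$ and $\rho_i=g_i\rho_{i+1}$ for all $i$.

*Step 2: the data.* Identify $H$ with $\mathbb R^{4m}\otimes(E\oplus\mathbb R^m)$, and let $M_i$ act on the first factor. For the first choice of $M_i$ we have $\zeta(d,M_id)=(p_i,q_i)$ for all $d\neq0$. For the second we have $\|M_i-\frac1{2\beta_i}I\|<\frac1{2\beta_i}$. Using (2.2) in the first case, we find in both cases an $\eta>0$ such that $M_i+W$ is of class $\Delta_i$ for every $\eta$-Lipschitz $W$.

For $\xi\in E$ put $U_i\xi=v_i\otimes\xi$ and $Z\xi=w\otimes\xi$. Choose orthonormal vectors $k_1,\dots,k_m$ in $\mathbb R^{4m}\otimes\mathbb R^m$. This subspace is invariant under every $M_i$ and is annihilated by every $U_i^*$ and by $Z^*$. Define

$$j_i\xi=k_i+\rho_iU_i\xi,\qquad C_i=j_i(D),\qquad C=\overline{\operatorname{conv}}\bigcup_iC_i,\qquad j=j_1,\qquad\pi=U_2^*/\rho_2.$$

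Note that $P_{C_i}y=j_iP_D(U_i^*y/\rho_i)$ for $y\in H$.

For $f\in\mathcal F$ put $V=f-I$ and $\varphi_f(x)=\langle V(\pi x),Z^*x\rangle$. The gradient

$$\nabla\varphi_f(x)=ZV(\pi x)+\pi^*V'(\pi x)^*Z^*x$$

is bounded and Lipschitz on $C$, uniformly in $f$. Fix $\varepsilon\in(0,1]$, in terms of these bounds, so that $\varepsilon\nabla\varphi_f/\mu_1$ is $\eta$-Lipschitz on $C$. With a constant $N$ chosen below, set

$$B_1^fx=M_1x-\frac{Nk_1+\varepsilon\nabla\varphi_f(x)}{\mu_1},\qquad B_ix=M_ix-\frac{Nk_i}{\mu_i}\quad(2\le i\le m).$$

These mappings belong to the required classes, and (2) and (3) hold. In case (4) they are gradients and are monotone on $C$, which proves (4).

*Step 3: the projections.* For $x\in C$ write $R_ix=y+Nk_i$. The vector $y$ stays in a bounded set independent of $N$ and $f$. Put $y'=P_{C_i}y$. For $c\in C_l$,

$$\langle R_ix-y',c-y'\rangle=\begin{cases}\langle y-y',c-y'\rangle,&l=i,\\ \langle y-y',c-y'\rangle-N,&l\ne i.\end{cases}$$

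The first expression is nonpositive. Fix $N$ so large that the second is always nonpositive. The inequality then extends to all $c\in C$, so $P_CR_ix=P_{C_i}y$. In particular, $\Gamma(C)\subset C_1=j(D)$.

Now let $x=j_{i+1}\xi$ with $\xi\in D$. For $i\ge2$ we get $U_i^*y=g_i\rho_{i+1}\xi=\rho_i\xi$, and so $P_CR_ij_{i+1}\xi=j_i\xi$. For $i=1$ we have $\pi x=\xi$, $Z^*x=0$ and $U_1^*Z=I$. Hence $U_1^*y=\xi+\varepsilon V(\xi)$, which lies in $D$ by convexity. Composing these identities gives (1). $\square$

## 3. Main Results

We begin with the case $\Lambda\le1$. The mappings $\Gamma$ and $K$ are those of (2.4). The *residual* of a point $x\in C$ is

$$\mathcal R(x)=\|x-Sx\|+\|x-\Gamma x\|+\|x-T_1^F(x-Ax)\|,$$

which vanishes exactly on $\Omega$.

**Theorem 3.1.** *Let $F,G_1,\dots,G_m$ satisfy Condition A. Let $A:C\to H$ be monotone and $L$-Lipschitz, let $B_i:C\to H$ be of class $\Delta_i$, and let $S:C\to C$ be nonexpansive. Assume that $\Lambda\le1$ and $\Omega\ne\emptyset$. Starting from $u,x_1\in C$, define*

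$$\begin{cases}\tilde z_n=T^F_{\lambda_n}(x_n-\lambda_nAx_n),\\ z_n=P_C[\tilde z_n-\theta\lambda_n(A\tilde z_n-Ax_n)],\\ \tilde y_n=T^{G_1}_{\omega\mu_1}(z_n-\omega Kz_n),\\ y_n=P_C[\tilde y_n-\theta'\omega(K\tilde y_n-Kz_n)],\\ x_{n+1}=\gamma_nx_n+(1-\gamma_n)S[\alpha_nu+(1-\alpha_n)y_n],\end{cases}\tag{3.1}$$

*where the parameters satisfy the following conditions.*

*(i) $0<\underline\gamma\le\gamma_n\le\overline\gamma<1$, $\alpha_n\in[0,1]$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.*

*(ii) $0<\underline\lambda\le\lambda_n\le\overline\lambda$. Either $\theta=1$ and $\overline\lambda L<1$, or $\theta=0$, $A$ is $\alpha$-inverse-strongly monotone and $\overline\lambda<2\alpha$.*

*(iii) Either $\theta'=1$ and $0<\omega<1/(1+\ell)$, or $\theta'=0$, $K$ is $\kappa$-inverse-strongly monotone and $0<\omega<2\kappa$.*

*Then $\Omega$ is closed and convex, and $\{x_n\}$ converges strongly to $\bar x=P_\Omega u$. The points $\bar x_1=\bar x$ and $\bar x_i=J_iR_i\bar x_{i+1}$, $i=m,\dots,2$, solve (1.2). If $\alpha_n=1/(n+1)$, then also*

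$$\min_{n\le k<2n}\mathcal R(x_k)\le\frac{M\varrho}{\sqrt n},\qquad\varrho=\max\{\|u-\bar x\|,\|x_1-\bar x\|\},\tag{3.2}$$

*where $M$ depends only on $L$, $\ell$ and the constants in (i)–(iii).*

*Proof.* By Proposition 2.1, $K$ is monotone and $(1+\ell)$-Lipschitz, and $\mho=EP(\mu_1G_1,K)$. Lemma 2.3 therefore applies to $(F,A)$ with $r=\lambda_n$, and to $(\mu_1G_1,K)$ with $r=\omega$. Since $\operatorname{Fix}(S)$ is closed and convex, so is $\Omega$. Also, for some $\sigma_0>0$,

$$\|y_n-\bar x\|^2\le\|x_n-\bar x\|^2-\sigma_0\big(\|x_n-\tilde z_n\|^2+\|z_n-\tilde y_n\|^2\big).\tag{3.3}$$

Put $t_n=\alpha_nu+(1-\alpha_n)y_n$. By (3.3) and induction, $x_n$, $y_n$ and $t_n$ lie within distance $\varrho$ of $\bar x$. Set

$$a_n=\|x_n-\bar x\|^2,\qquad b_n=2\langle u-\bar x,t_n-\bar x\rangle,\qquad\tau_n=(1-\gamma_n)\alpha_n,$$

$$e_n=\big(\|x_n-\tilde z_n\|^2+\|z_n-\tilde y_n\|^2+\|x_n-St_n\|^2\big)^{1/2}.$$

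Then $|b_n|\le2\varrho^2$, $\tau_n\to0$ and $\sum\tau_n=\infty$. The inequality $\|v+w\|^2\le\|v\|^2+2\langle w,v+w\rangle$ gives

$$\|t_n-\bar x\|^2\le(1-\alpha_n)\|y_n-\bar x\|^2+\alpha_nb_n.$$

Since $S$ is nonexpansive and fixes $\bar x$,

$$a_{n+1}\le\gamma_na_n+(1-\gamma_n)\|t_n-\bar x\|^2-\gamma_n(1-\gamma_n)\|x_n-St_n\|^2.$$

Put $\sigma=(1-\overline\gamma)\min\{\sigma_0/2,\underline\gamma\}$. Combining these estimates with (3.3), we get

$$a_{n+1}\le(1-\tau_n)a_n+\tau_nb_n-\sigma e_n^2\qquad\text{whenever }\alpha_n\le\tfrac12.\tag{3.4}$$

By Lemma 2.3(2), the points $\tilde z_n,z_n,\tilde y_n,y_n$ are within a constant multiple of $e_n$ of $x_n$. The same lemma bounds $\|\tilde z_n-T_1^F(\tilde z_n-A\tilde z_n)\|$ and $\|\tilde y_n-\Gamma\tilde y_n\|$ by constant multiples of $e_n$. Moreover,

$$\|t_n-y_n\|\le2\varrho\alpha_n,\qquad\|x_n-Sx_n\|\le e_n+\|x_n-t_n\|.$$

As $\Gamma$ and $T_1^F(I-A)$ are Lipschitz, it follows that

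$$\mathcal R(x_n)+\|x_n-z_n\|+\|x_n-t_n\|\le M_1(e_n+\varrho\alpha_n),\tag{3.5}$$

where $M_1$ depends only on the stated constants.

We next use a subsequence argument of the kind developed in [13, 16]. Fix $\delta>0$. We claim that

$$\tau_n(b_n-\delta)\le\sigma e_n^2\quad\text{for all large }n.\tag{3.6}$$

Otherwise there is a subsequence along which $b_n>\delta$ and $e_n\to0$. Passing to a further subsequence, assume that $t_n\rightharpoonup x^*$. By (3.5), along this subsequence $x_n\rightharpoonup x^*$, $z_n\rightharpoonup x^*$ and $x_n-Sx_n\to0$. Lemma 2.2 and two applications of Lemma 2.3(3) give $x^*\in\Omega$. Hence $b_n\to2\langle u-\bar x,x^*-\bar x\rangle\le0$ along the subsequence, a contradiction.

By (3.4) and (3.6), $a_{n+1}-\delta\le(1-\tau_n)(a_n-\delta)$ for large $n$. Thus $\limsup a_n\le\delta$. Since $\delta$ was arbitrary, $x_n\to\bar x$. The assertion about (1.2) follows from Proposition 2.1.

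Finally, let $\alpha_n=1/(n+1)$. Summing (3.4) gives

$$\sigma\sum_{k=n}^{2n-1}e_k^2\le a_n+2\varrho^2\sum_{k=n}^{2n-1}\alpha_k\le3\varrho^2.$$

Together with (3.5), this proves (3.2). $\square$

For inverse-strongly monotone mappings the hypothesis $\Lambda\le1$ becomes explicit.

**Corollary 3.1.** *Let $F,G_i,A,S$ be as in Theorem 3.1, let $B_i$ be $\beta_i$-inverse-strongly monotone, and let $\Omega\ne\emptyset$. Suppose that the numbers $s_i=\mu_i/\beta_i$ satisfy Proposition 2.2(c); for $m=2$ this means $s_1+s_2\le4$. Then (3.1) converges strongly to $P_\Omega u$ under (i) and (ii), with $\theta'=1$ and*

$$0<\omega<\Big(1+\prod_i\max\{1,s_i-1\}\Big)^{-1}.$$

*Proof.* For the regions $\Delta(\beta_i)$ we have $\ell=\prod_i\max\{1,s_i-1\}$. Proposition 2.2 gives $\Lambda\le1$. $\square$

When $s_1+s_2<4$, the scheme needs no more evaluations per step than (1.3).

**Corollary 3.2.** *Let $m=2$, let $F,G_1,G_2$ satisfy Condition A, and let $A,B_1,B_2$ be inverse-strongly monotone with constants $\alpha,\beta_1,\beta_2$. Let $S$ be nonexpansive and $\Omega\ne\emptyset$. Assume (i), $0<\underline\lambda\le\lambda_n\le\overline\lambda<2\alpha$, and*

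$$s_1+s_2<4,\qquad0<\omega<\frac{2(4-s_1-s_2)}{4-s_1s_2}.\tag{3.7}$$

*Then, for any $u,x_1\in C$, the sequence defined by*

$$\begin{cases}z_n=T^F_{\lambda_n}(x_n-\lambda_nAx_n),\\ u_n=T_{\mu_2}^{G_2}(z_n-\mu_2B_2z_n),\\ y_n=T^{G_1}_{\omega\mu_1}\big[(1-\omega)z_n+\omega(u_n-\mu_1B_1u_n)\big],\\ x_{n+1}=\gamma_nx_n+(1-\gamma_n)S[\alpha_nu+(1-\alpha_n)y_n]\end{cases}$$

*converges strongly to $P_\Omega u$.*

*Proof.* Proposition 2.2 applies with $\nu=4-s_1-s_2$ and gives $\kappa=(4-s_1-s_2)/(4-s_1s_2)$. Take $\theta=\theta'=0$ in Theorem 3.1. $\square$

**Remark 3.1.** (1) Condition (3.7) admits $\omega=1$ exactly when $s_1,s_2<2$, and the scheme is then (1.3). So Corollary 3.2 contains [4, Theorem 3.1]. It also omits the assumption $\lambda_n-\lambda_{n+1}\to0$ made there; improvements of that kind are known [16, 21].

(2) The scheme (1.3) itself can diverge when $s_1>2$. Take $C=H=\mathbb R$, $F=G_i=0$, $A=B_2=0$, $B_1x=x/\beta_1$, $S=-I$ and $u=0$. Then

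$$x_{n+1}=[\gamma_n+(1-\gamma_n)(1-\alpha_n)(s_1-1)]x_n,$$

which is unbounded for $x_1\ne0$.

(3) Under (1.6), $I-\Gamma$ need not be monotone. Let $3<s_1<4$ and $s_2\le4-s_1$. In the real Hilbert space $C=H=\mathbb C$, take $B_2=0$,

$$B_1x=\frac{1-e^{-2\mathrm i\phi}}{2\beta_1}\,x,\qquad G_k(x,y)=-\frac{\tan\phi}{\mu_k}\langle\mathrm ix,y-x\rangle\quad(k=1,2).$$

Each $J_k$ is multiplication by $e^{\mathrm i\phi}\cos\phi$. So $\Gamma$ is multiplication by a number with real part $1+(s_1-3)\sin^2\phi-(s_1-2)\sin^4\phi$. This exceeds $1$ for small $\phi\ne0$.

(4) Theorem 3.1 also covers some nonmonotone mappings. For $m=2$, consider the classes in which $\mu_1B_1$ and $\mu_2B_2-2I$ are nonexpansive. Then $h_1(t)=1+t$ and $h_2(t)=1-t$, so $\Lambda=1$ although $\ell=4$.

We turn to the case $\Lambda>1$. Consider a family of problems that differ only in $B_1$. A *deterministic method* chooses query points $q_n\in C$ and outputs $x_n\in H$. The point $q_n$ is a function of $B_1q_1,\dots,B_1q_{n-1}$, and $x_n$ is a function of $B_1q_1,\dots,B_1q_n$. These functions are arbitrary. They may depend on the family and on all the other data.

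After outputs are repeated and idle queries inserted, every deterministic scheme that uses $B_1$ through finitely many evaluations per iteration has this form. This includes (3.1), as well as schemes with line searches, inertia or hybrid projections.

**Theorem 3.2.** *Let $\Lambda>1$ and let $H$ be infinite-dimensional. There exist a bounded closed convex set $C\subset H$, mappings $B_i$ of class $\Delta_i$ for $2\le i\le m$, and a family $\mathcal B$ of mappings of class $\Delta_1$ such that, with $G_i\equiv0$:*

*(1) for every $B_1\in\mathcal B$, system (1.2) has exactly one solution $(\bar x_1,\dots,\bar x_m)$;*

*(2) for every deterministic method there is $B_1\in\mathcal B$ for which the outputs do not converge weakly to $\bar x_1$.*

*If $\Delta_i=\Delta(\beta_i)$ for all $i$, the mappings can be taken to be gradients of functions convex on $C$.*

*Proof.* Write $H=(E\oplus\mathbb R^m)^{4m}$ with $E$ infinite-dimensional, and let $D$ be the closed unit ball of $E$. We construct a regular family indexed by the compact space $\Sigma=\{0,1,2\}^{\mathbb N}$.

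*Step 1: trees with one infinite branch.* A *node of level $n\ge0$* is a tuple $\sigma=(\pm;w_1,\dots,w_n)$ consisting of a sign and $n$ finite words in the letters $0,1,2$, subject to these rules:

- for the sign $+$, each $w_k$ contains exactly one $0$, which is its last letter;
- for the sign $-$, the word $w_1$ is empty or ends in $0$, and each of $w_2,\dots,w_n$ is a single letter $1$ or $2$.

For $n\ge1$, the parent $\sigma'$ is obtained by deleting $w_n$. There are countably many nodes.

For $a\in\Sigma$, let $\mathcal T_a$ consist of the nodes whose concatenation $w_1\cdots w_n$ is an initial segment of $a$. It is closed under taking parents. For each $\sigma$, the set $\{a:\sigma\in\mathcal T_a\}$ is open and closed.

The set $\mathcal T_a$ has exactly one infinite branch, and this branch determines $a$. If $a$ has infinitely many zeros, the branch has sign $+$ and cuts $a$ after each zero. Otherwise it has sign $-$, and $w_1$ ends at the last zero of $a$, or is empty if there is none.

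*Step 2: smooth functions with one zero.* Choose an orthonormal system in $E$ consisting of a vector $e$ and vectors $e_\sigma$ indexed by the nodes of positive level. Put $r_n=8^{-n}/4$, and define

$$c_{(\pm)}=\pm e/2,\qquad c_\sigma=c_{\sigma'}+2r_ne_\sigma\quad\text{for }\sigma\text{ of level }n\ge1.$$

For $\sigma$ of level $n$, let $D_\sigma$ be the closed ball with center $c_\sigma$ and radius $r_n$. Distinct centers of level $n$ are at least $2\sqrt2\,r_n$ apart, so the balls of one level are uniformly separated. Since $3r_n<r_{n-1}/2$, the ball $D_\sigma$ lies in the ball concentric with $D_{\sigma'}$ of half its radius. All these balls lie in $D$.

The balls along the infinite branch of $\mathcal T_a$ meet in a single point $z_a$. The mapping $a\mapsto z_a$ is injective, and

$$\langle z_a,e\rangle=\begin{cases}1/2,&\text{if }a\text{ has infinitely many zeros},\\-1/2,&\text{otherwise}.\end{cases}\tag{3.8}$$

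Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$. Put

$$\psi_a(\xi)=1-\sum_{n=0}^\infty\frac{99}{100^{n+1}}\sum_{\substack{\sigma\in\mathcal T_a\\ \text{of level }n}}\chi\Big(\frac{\|\xi-c_\sigma\|^2}{r_n^2}\Big).$$

Locally, each inner sum has at most one nonzero term. Its first and second derivatives are $O(8^n)$ and $O(64^n)$, uniformly in $a$ and $\xi$. Hence $\psi_a:E\to[0,1]$ is $C^2$, with both derivatives bounded uniformly in $a$.

The weights $99/100^{n+1}$ sum to $1$. So $\psi_a(\xi)=0$ exactly when every inner sum equals $1$. By the separation and nesting of the balls, this happens exactly for $\xi=z_a$.

*Step 3: the family.* We use a smooth variant of Kakutani's fixed point free mapping [12]. Identify $E$ with the Hilbert sum of countably many copies of a Hilbert space containing a unit vector $e'$, and set

$$g(\xi)=\big((1-\|\xi\|^2)e',\xi_1,\xi_2,\dots\big),\qquad\xi=(\xi_1,\xi_2,\dots).$$

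Then $g(D)\subset D$. A fixed point would have all components equal and so would be $0$. Since $g(0)\ne0$, there is none.

The mappings $f_a(\xi)=\xi+\psi_a(\xi)(g(\xi)-\xi)$ form a regular family, and $z_a$ is the only fixed point of $f_a$. Apply Proposition 2.3 and let $\mathcal B=\{B_1^{f_a}:a\in\Sigma\}$. For the parameter $a$ we get $\mho=\{jz_a\}$. This proves (1) and the assertion about gradients.

*Step 4: what a query reveals.* Fix $\xi\in E$. The nodes whose balls contain $\xi$ form a single path starting at level $0$, possibly empty or infinite. Those in $\mathcal T_a$ form an initial part of this path, with $n_a(\xi)\in\{0,1,\dots,\infty\}$ nodes. The values $\psi_a(\xi)$ and $\psi_a'(\xi)$ are determined by $\xi$ and $n_a(\xi)$.

If $\xi\ne z_a$, then $n_a(\xi)$ is finite. It is then decided by the membership of finitely many nodes in $\mathcal T_a$, so $n_b(\xi)=n_a(\xi)$ for all $b$ near $a$. By Proposition 2.3(2), for each $q\in C$:

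(a) $B_1^{f_a}q$ takes only countably many values as $a$ varies;

(b) if $\pi q\ne z_a$, then $B_1^{f_b}q=B_1^{f_a}q$ for all $b$ near $a$.

*Step 5: a category argument.* Fix a deterministic method with outputs $x_n(a)$, and suppose that $x_n(a)\rightharpoonup jz_a$ for every $a$. By (a) and induction on $n$, the set $Q$ of all points queried for any $a\in\Sigma$ is countable. Since $a\mapsto z_a$ is injective, the set

$$X=\{a\in\Sigma:z_a\notin\pi(Q)\}$$

has countable complement. It is a nonempty $G_\delta$ subset of $\Sigma$, hence a Baire space.

By (b) and induction, each $x_n$ is locally constant on $X$. Therefore the functions

$$\phi_n(a)=\langle x_n(a)-j(0),\,j(e)-j(0)\rangle$$

are continuous on $X$. They converge pointwise to $\langle z_a,e\rangle=\pm1/2$. Thus the relatively closed sets

$$X_k^\pm=\{a\in X:\pm\phi_n(a)\ge0\text{ for all }n\ge k\},\qquad k\in\mathbb N,$$

cover $X$, and one of them has nonempty interior in $X$. On that interior $\langle z_a,e\rangle$ is constant.

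However, every nonempty open subset of $\Sigma$ contains uncountably many sequences with finitely many zeros, and uncountably many with infinitely many zeros. Both values in (3.8) therefore occur in every nonempty open subset of $X$. This contradiction proves (2). $\square$

Taking $F=0$, $A=0$ and $S=I$, we see that no deterministic method has the convergence property of Theorem 3.1 when $\Lambda>1$.

In finite dimension the obstruction is quantitative. The proof below combines Proposition 2.3 with the classical device of hiding a bump [14]. Exponential lower bounds for Brouwer fixed points were obtained in [11].

**Theorem 3.3.** *Let $\Lambda>1$. There are constants $\delta,\varrho_0>0$, depending only on the $\Delta_i$ and $\mu_i$, with the following property. For each $k\ge1$, the Euclidean space of dimension $4m(k+m+1)$ carries $2^k$ problems, differing only in $B_1$, such that:*

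*(1) $F=G_i=0$, $A=0$, each $B_i$ is of class $\Delta_i$, $S$ is a metric projection, $\operatorname{diam}C\le\varrho_0$ and $\Omega\ne\emptyset$;*

*(2) for every deterministic method and every $n$, the output satisfies $x_n\in C$ and $\mathcal R(x_n)<\delta$ for at most $n+1$ of these problems.*

*Proof.* Let $E=\mathbb R^{k+1}$, let $e\in E$ be a unit vector, and put $D_0=D\cap e^\perp$. Take a maximal subset of $\frac12D_0$ with mutual distances greater than $1/4$. The closed balls of radius $1/4$ about its points cover $\frac12D_0$. Comparing $k$-dimensional volumes, we find that it contains $2^k$ distinct points $c_1,\dots,c_{2^k}$.

The closed balls $D_l\subset E$ with centers $c_l$ and radius $1/8$, $1\le l\le2^k$, are disjoint. With $\chi$ as above, put

$$f_0(\xi)=e,\qquad f_l(\xi)=\xi+\big(1-\chi(64\|\xi-c_l\|^2)\big)(e-\xi).$$

This is a regular family with bounds independent of $k$. Moreover, $f_l(c_l)=c_l$, and $f_l=f_0$ outside $D_l$. Apply Proposition 2.3 and let $S$ be the restriction of $P_{j(D_0)}$ to $C$. For $l\ge1$, the problem with $B_1=B_1^{f_l}$ has $jc_l\in\Omega$. This gives (1).

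Run the method with $B_1^{f_0}$, obtaining queries $q_1,\dots,q_n$ and output $x_n$. Write $P_{j(D_0)}x_n=j\xi$. At most $n+1$ of the balls $D_l$, $l\ge1$, meet $\{\pi q_1,\dots,\pi q_n,\xi\}$. For every other $l$, the method receives the same answers with $B_1^{f_l}$ and produces the same $x_n$. If this point is in $C$, then for that problem

$$\varepsilon\le\varepsilon\|e-\xi\|=\|\Gamma(j\xi)-j\xi\|\le\|\Gamma x_n-x_n\|+(1+\ell)\|x_n-Sx_n\|.$$

Thus (2) holds with $\delta=\varepsilon/(1+\ell)$, which is independent of $k$ by Proposition 2.3(3). $\square$

**Remark 3.2.** (1) By averaging, a randomized method with $n$ queries reaches residual less than $\delta$ with probability at most $(n+1)2^{-k}$ on one of the problems of Theorem 3.3. For $\Lambda\le1$, by contrast, (3.2) gives a bound independent of the dimension.

(2) For $\Lambda>1$, even $P_\Omega u$ may be undefined. Applying Proposition 2.3 to $f(\xi)=\langle\xi,e\rangle^2e$ with $\|e\|=1$ produces a system for which $\mho$ consists of exactly two points.

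(3) Theorem 3.1 allows $A$ to be merely monotone and Lipschitz. In Corollary 3.1 with $m=2$, the same weakening is impossible for $B_1$, however small $\mu_1$ and $\mu_2$ are. For the class of monotone $L_1$-Lipschitz mappings, $L_1>0$, and small $\phi>0$, we have $h_1(\cos\phi)\ge\cos\phi+\mu_1L_1\sin\phi$, while $h_2(\cos\phi)\ge\cos\phi$. Hence $\Lambda>1$.

(4) Theorems 3.2 and 3.3 are worst-case statements about the classes $\Delta_i$. They do not exclude a larger parameter range under additional structure, such as $B_1=B_2$ and $G_1=G_2$.

## References

[1] S.T. Alwadani, *Compositions of resolvents: fixed points sets and set of cycles*, arXiv:2406.01041.

[2] S. Bartz, M.N. Dao, H.M. Phan, *Conical averagedness and convergence analysis of fixed point algorithms*, arXiv:1910.14185.

[3] E. Blum, W. Oettli, *From optimization and variational inequalities to equilibrium problems*, Math. Stud., **63**(1994), 123-145.

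[4] L.-C. Ceng, Q.H. Ansari, S. Schaible, J.-C. Yao, *Iterative methods for generalized equilibrium problems, systems of general generalized equilibrium problems and fixed point problems for nonexpansive mappings in Hilbert spaces*, Fixed Point Theory, **12**(2011), No. 2, 293-308.

[5] L.-C. Ceng, A. Latif, Q.H. Ansari, J.-C. Yao, *Hybrid extragradient method for hierarchical variational inequalities*, Fixed Point Theory Appl., **2014**, Article 222.

[6] L.-C. Ceng, C.-Y. Wang, J.-C. Yao, *Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities*, Math. Meth. Oper. Res., **67**(2008), 375-390.

[7] T. Chaffey, F. Forni, R. Sepulchre, *Graphical nonlinear system analysis*, arXiv:2107.11272.

[8] P.L. Combettes, S.A. Hirstoaga, *Equilibrium programming in Hilbert spaces*, J. Nonlinear Convex Anal., **6**(2005), 117-136.

[9] P. Giselsson, W.M. Moursi, *On compositions of special cases of Lipschitz continuous operators*, arXiv:1912.13165.

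[10] K. Goebel, W.A. Kirk, *Topics in Metric Fixed Point Theory*, Cambridge University Press, Cambridge, 1990.

[11] M.D. Hirsch, C.H. Papadimitriou, S.A. Vavasis, *Exponential lower bounds for finding Brouwer fixed points*, J. Complexity, **5**(1989), 379-416.

[12] S. Kakutani, *Topological properties of the unit sphere of a Hilbert space*, Proc. Imp. Acad. Tokyo, **19**(1943), 269-271.

[13] P.-E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal., **16**(2008), 899-912.

[14] A.S. Nemirovsky, D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[15] E.K. Ryu, R. Hannah, W. Yin, *Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry*, Math. Program., **194**(2022), 569-619.

[16] S. Saejung, P. Yotkaew, *Approximation of zeros of inverse strongly monotone operators in Banach spaces*, Nonlinear Anal., **75**(2012), 742-750.

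[17] S. Takahashi, W. Takahashi, *Strong convergence theorem for a generalized equilibrium problem and a nonexpansive mapping in a Hilbert space*, Nonlinear Anal., **69**(2008), 1025-1033.

[18] P. Tseng, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim., **38**(2000), 431-446.

[19] Q.-W. Wang, J.-L. Guan, L.-C. Ceng, B. Hu, *General iterative methods for systems of variational inequalities with the constraints of generalized mixed equilibria and fixed point problem of pseudocontractions*, J. Inequal. Appl., **2018**, Article 315.

[20] R. Wangkeeree, U. Boonkong, *Iterative algorithms with perturbations for solving the systems of generalized equilibrium problems and the fixed point problems of two quasi-nonexpansive mappings*, Abstr. Appl. Anal., **2012**, Article ID 161897.

[21] H. Zhang, F. Wang, *An iterative method with norm convergence for a class of generalized equilibrium problems*, J. Appl. Math., **2013**, Article ID 647524.
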